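# Parameter-free Mirror Descent without Centering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jacobsen and Cutkosky (2022) make online mirror descent parameter-free by adding to each update a penalty that pulls the iterate toward the origin. We ask what can be achieved if this penalty is deleted and only the regularizers may change over time. We construct "ratchet" regularizers that attain the optimal parameter-free rate with no penalty, projection or restart. They work in any dimension when the horizon is known, and in one dimension even when it is not. We then show what is lost without the penalty, for radial regularizers in two or more dimensions. Under the usual third-derivative condition, the best rate is worse by the square root of a logarithm. With an unknown horizon, bounded regret at the origin is incompatible with sublinear regret elsewhere. Finally, near-optimal static regret forces a linear dependence on the path-length.

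## 1 Online Learning

We study unconstrained online linear optimization. In round $t$ a learner picks $w_t\in\mathbb R^d$, and an adversary answers with a gradient $g_t$ of Euclidean norm at most $1$. The regret against comparators $\vec u=(u_1,\dots,u_T)$ is
$$R_T(\vec u)=\sum_{t=1}^T\langle g_t,w_t-u_t\rangle ,$$
written $R_T(u)$ when every $u_t$ equals $u$. Convex Lipschitz losses reduce to this case by linearization (Zinkevich, 2003). Given $\epsilon>0$, the optimal *parameter-free* guarantee is
$$R_T(u)\le\epsilon+O\Big(\|u\|\sqrt{T\log\big(1+\|u\|\sqrt T/\epsilon\big)}\Big)\quad\text{for all }u\tag{1}$$
(Streeter and McMahan, 2012; Orabona, 2013; McMahan and Orabona, 2014).

The known evidence suggests that plain online mirror descent cannot give such a bound. With a fixed regularizer, $R_T(0)\le\epsilon$ forces linear regret against comparators of norm above $\epsilon$ (Streeter and McMahan, 2012). With the quadratic regularizer and step-sizes $1/\sqrt t$, even $R_T(0)$ can be of order $T^{3/2}$ (Orabona and Pál, 2018). Existing remedies therefore change the update. Fang et al. (2020) mix in the initial point. Jacobsen and Cutkosky (2022) add a centering penalty $\phi_t$, which gives a gradient-adaptive form of (1) for all $T$ at once, as well as dynamic regret growing with the square root of the path-length. Later work builds on their framework (Jacobsen and Cutkosky, 2023; Zhao et al., 2026).

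Centered mirror descent has a second distinctive ingredient: its regularizers change *shape* over time. The counterexamples above say nothing about such regularizers. We therefore ask: **once the regularizers are free to change shape, what is the penalty still needed for?**

The table summarizes our answer for static regret with radial regularizers, subject to $R_T(0)\le\epsilon$.

| | Horizon known | Horizon unknown |
|---|---|---|
| $d=1$ | optimal rate (Theorem 2) | optimal rate (Theorem 3) |
| $d\ge2$ | optimal rate (Theorem 2) | no sublinear regret (Theorem 4) |
| $d\ge2$, norm-adaptive, $\Psi_t'''\le0$ | logarithm outside the root (Proposition 1, Theorem 1) | no sublinear regret (Theorem 4) |

To our knowledge, Theorems 2 and 3 are the first optimal parameter-free bounds for the unmodified update. For dynamic regret in $d\ge2$, we show that the barrier which Jacobsen and Cutkosky found for Follow-the-Regularized-Leader (FTRL) also holds for uncentered mirror descent, and that it is tight (Theorem 5).

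**Notations.** We write $g_{1:t}=\sum_{i\le t}g_i$, $M=\max_t\|u_t\|$, $P_T=\sum_{t<T}\|u_{t+1}-u_t\|$ and $\hat w=w/\|w\|$, with $\hat 0$ an arbitrary unit vector. $D_\psi$ is the Bregman divergence of $\psi$. Constants hidden by $O(\cdot)$ are absolute, and $\widetilde O(\cdot)$ also hides logarithms.

## 2 Uncentered Mirror Descent

A *profile* is a continuous increasing bijection $h$ of $[0,\infty)$. It defines a radial regularizer $\psi(w)=\Psi(\|w\|)$ with $\Psi(0)=0$ and $\Psi'=h$. This $\psi$ is strictly convex and differentiable, and $\nabla\psi(w)=h(\|w\|)\hat w$. Setting $\phi_t\equiv0$ in centered mirror descent gives the following algorithm.

> **Algorithm 1: Uncentered Mirror Descent**
>
> Initialize $w_1=0$. For $t=1,2,\dots$:
> 1. Play $w_t$ and receive $g_t$.
> 2. Choose a profile $h_t$, with regularizer $\psi_t$.
> 3. Set $w_{t+1}=\arg\min_w\langle g_t,w\rangle+D_{\psi_t}(w|w_t)$, that is, $\nabla\psi_t(w_{t+1})=\nabla\psi_t(w_t)-g_t$.

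We distinguish three increasingly general ways of choosing the profiles. They are *oblivious* if fixed in advance, *norm-adaptive* if $h_t$ is a function of $\|g_1\|,\dots,\|g_t\|$, and *history-dependent* if $h_t$ is a function of $g_1,\dots,g_{t-1}$ and $\|g_t\|$. The profiles in Theorem 1 and Proposition 1 of Jacobsen and Cutkosky (2022) are norm-adaptive and concave. Concavity is the hypothesis $\Psi_t'''\le0$ of their Stability Lemma.

Our first tool uses the negative regret terms produced by increasing step-sizes, an idea from the bandit literature (Bubeck et al., 2017; Agarwal et al., 2017).

**Lemma 1 (Increasing Step-size Lemma).** *Let $\gamma>0$, $\lambda_t=(2-t/T)/\gamma$ and $\beta=\epsilon\gamma/2$. Let $\Phi\ge0$ satisfy $\Phi(0)=1$. Suppose there are vectors $z_t$ with norms $r_t$ and numbers $e_t\ge0$, with $z_1=0$ and $e_1=0$, such that for all $t\le T$,*
$$\frac{\langle g_t,w_t\rangle}{\beta}\le\lambda_t\big(\Phi(r_t)-\Phi(r_{t+1})\big)+e_t-e_{t+1}+\frac{\Phi(r_t)}{2\gamma T},\qquad \|g_t+\lambda_t(z_{t+1}-z_t)\|\le\frac{r_{t+1}}{\gamma T}.$$
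*Then*
$$R_T(u)\le\epsilon+\sup_{r\ge0}\Big[\frac{4\|u\|r}{\gamma}-\frac{\epsilon\Phi(r)}2\Big],\qquad R_T(\vec u)\le\epsilon+\sup_{r\ge0}\Big[\frac{3(M+P_T)r}{\gamma}-\frac{\epsilon\Phi(r)}{4T}\Big].$$

Our second tool imitates the penalty. A penalty proportional to $\|w\|$ shrinks the dual radius $\|\nabla\psi_t(w)\|$ a little in each round. Replacing $h_t$ by $\rho\circ h_t$, where $\rho(s)<s$, also shrinks the dual radius. The difficulty is that these changes accumulate in the regularizer, so that a small dual radius eventually represents a huge iterate.

We avoid this by shrinking only *between* the points of a grid, which stay fixed. The accumulated distortion then never exceeds one cell. Grid points are at least two steps apart, so the adversary cannot move the dual radius while avoiding the shrinkage.

To make this precise, from now on let
$$\Phi(r)=e^{r^2/2},\qquad F=\Phi'=r\Phi,\qquad\omega=F'=(1+r^2)\Phi .$$
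Fix $\gamma\in(0,10^{-3}]$ and let $q(r)$ be the distance from $r$ to $2\gamma\mathbb Z$. For $a\in[0,1]$, define the *ratchet*
$$\rho_a(r)=r-\min\{120\gamma r,\tfrac12\}\cdot\min\{q(r),\gamma a\}.$$
The subtracted term is nonnegative, vanishes on the grid, and has Lipschitz constant at most $\frac12+120\gamma^2<1$. So $\rho_a$ is a continuous increasing bijection of each grid cell. The *ratchet profiles* are
$$h_t(x)=\lambda_t\,\chi_t\big(F^{-1}(x/\beta)\big),\qquad\chi_1=\mathrm{id},\qquad\chi_{t+1}=\rho_{a_t}\circ\chi_t .\tag{2}$$

Put $y_t=F^{-1}(\|w_t\|/\beta)$, $r_t=\chi_t(y_t)$ and $z_t=r_t\hat w_t$. In these variables Algorithm 1 reads
$$z_t'=z_t-g_t/\lambda_t,\qquad r_t'=\|z_t'\|,\qquad r_t^+=\rho_{a_t}(r_t'),\qquad z_{t+1}=r_t^+\hat z_t' .$$
Since $\chi_t$ preserves cells, $r_t\le y_t\le r_t+2\gamma$ for all $t$.

**Lemma 2 (Ratchet Lemma).** *Let $E=40\,q\,\omega$. Suppose that $\|g_t\|\le a_t\le1$, $1\le\gamma\lambda_t\le2$ and $\gamma(1+r_t)\le10^{-3}$. Then $\lambda_t(r_t'-r_t^+)\le250\gamma a_tr_t^+$, and*
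$$\frac{\langle g_t,w_t\rangle}\beta\le\lambda_t\big(\Phi(r_t)-\Phi(r_t^+)\big)+E(r_t)-E(r_t^+)-30|r_t'-r_t|\,\omega(r_t)+150\gamma a_t\Phi(r_t).$$

Lemmas 1 and 2 are proven in Appendix A. Without the ratchet, the stability term would be of order $\gamma(1+r_t^2)\Phi(r_t)$. Lemma 2 removes the factor $r_t^2$, and what remains is small enough for Lemma 1.

Our third tool is for lower bounds. In two dimensions the adversary can avoid radial movement altogether, by walking the iterate along chords of a circle. This is a variant of the orthogonal adversary of Abernethy et al. (2008).

**Lemma 3 (Chord Lemma).** *Let $d\ge2$, let the profiles be history-dependent, and suppose $\|w_{t_0}\|\ge x>0$. Then the adversary can continue with unit gradients such that $\langle g_t,w_t\rangle\ge0$ for all $t\ge t_0$ and, for all $T\ge t_0$,*
$$\sum_{t=t_0}^{T-1}\|g_{t+1}-g_t\|\le\frac\pi x\sum_{t=t_0}^T\langle g_t,w_t\rangle .$$

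*Proof.* Identify a two-dimensional subspace containing $w_{t_0}$ with $\mathbb C$. Since the adversary plays unit gradients, it knows $s=h_t(\|w_t\|)$ before choosing $g_t$. Take $\alpha_t\in(0,\pi/2]$ with $\sin\alpha_t=\min\{1,1/(2s)\}$, and play $g_t=-ie^{i\alpha_t}\hat w_t$. Then $\langle g_t,w_t\rangle=\|w_t\|\sin\alpha_t$, and
$$\nabla\psi_t(w_{t+1})=(s+ie^{i\alpha_t})\hat w_t=\max\{s,1-s\}\,e^{2i\alpha_t}\hat w_t .$$
Hence $\|w_{t+1}\|\ge\|w_t\|$ and $g_{t+1}=e^{i(\alpha_t+\alpha_{t+1})}g_t$. The total variation of the gradients is therefore at most $2\sum_t\alpha_t\le\pi\sum_t\sin\alpha_t$. ∎

## 3 Parameter-free Learning

In this section the horizon $T$ is known.

### 3.1 Concave Profiles

Increasing step-sizes already give a weak form of (1). We apply them to a radial version of the hyperbolic entropy of Ghai et al. (2020).

**Proposition 1.** *Let $\gamma=1/(2\sqrt T)$, and take $\lambda_t$ and $\beta$ from Lemma 1. With the oblivious concave profiles $h_t(x)=\lambda_t\operatorname{arcsinh}(x/\beta)$, Algorithm 1 guarantees for all $u\in\mathbb R^d$*
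$$R_T(u)\le\epsilon+8\|u\|\sqrt T\,\operatorname{arcsinh}\big(16\|u\|\sqrt T/\epsilon\big).$$

Here the logarithm lies outside the square root. The same is true of the algorithm of Streeter and McMahan (2012) that combines increasing step-sizes with restarts. For concave profiles this cannot be avoided.

**Theorem 1.** *Let $d\ge2$. Suppose Algorithm 1 uses norm-adaptive concave profiles and always satisfies $R_T(0)\le\epsilon$. Let $N=\sqrt T/136$ and $L=\log(\|u\|N/\epsilon)$. For every $u$ with $1\le L\le68\sqrt T$, some gradient sequence gives*
$$R_T(u)\ge\|u\|\big(N(L-1)-1\big).$$

The reason is that such an algorithm can risk only an $O(1/\sqrt T)$ fraction of its wealth in an early round.

**Lemma 4.** *Let $d\ge2$, and let the profiles be norm-adaptive and concave. After unit gradients $g_1,\dots,g_{t-1}$, the adversary can continue so that*
$$\sum_{i=t}^T\langle g_i,w_i\rangle\ge\frac{\|w_t\|\sqrt{T-t+1}}{96}.$$

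The proofs are in Appendix B. For Lemma 4 we follow a whole interval of possible iterates at once. If the effective step-size is small, the adversary pushes inward and inflicts a loss while barely moving the iterates. If it is large, pushing outward is cheap. In between, the adversary swaps neighboring iterates, which preserves their distribution and costs the learner a second-order term.

### 3.2 The Optimal Rate

Dropping concavity removes the gap.

**Theorem 2.** *Let $\gamma=1/(2000\sqrt T)$ and $a_t=1$, and take $\lambda_t$ and $\beta$ from Lemma 1. With the oblivious profiles (2), Algorithm 1 guarantees (1) in every dimension. It also guarantees, for all $\vec u$,*
$$R_T(\vec u)\le\epsilon+O\Big((M+P_T)\sqrt{T\log\big(1+(M+P_T)T^{3/2}/\epsilon\big)}\Big).$$

*Proof.* The radius grows by at most $\gamma$ per round, so $\gamma(1+r_t)\le\gamma+\gamma^2T\le10^{-3}$ and Lemma 2 applies. We have $150\gamma\le1/(2\gamma T)$ and $250\gamma\le1/(\gamma T)$. Thus the hypotheses of Lemma 1 hold with $e_t=E(r_t)$.

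It remains to bound the suprema. From $1-r\le e^{-r^2/2}$ we get $\Phi\le1+F$. For $b\ge0$ and $c>0$, the maximizer of $br-c\Phi(r)$ satisfies $F(r)=b/c$, and hence $\Phi(r)\le1+b/c$. Therefore
$$\sup_{r\ge0}\,[br-c\Phi(r)]\le b\sqrt{2\log(1+b/c)},\tag{3}$$
which gives both bounds. ∎

The regularizers of Theorem 2 are fixed before the game begins. The only information that the algorithm keeps about the gradients is its current iterate.

## 4 Unknown Horizons

Without a horizon, the step-sizes have to decrease, which is what breaks mirror descent in the examples of Orabona and Pál (2018). In one dimension, however, movement away from the origin is always radial. The negative term in Lemma 2 can then pay for the decrease.

**Theorem 3.** *Let $d=1$ and $\epsilon>0$. There are profiles $h_t$, depending only on $|g_1|,\dots,|g_{t-1}|$, for which Algorithm 1 guarantees, for all $T$ and all $u$,*
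$$R_T(u)\le\epsilon+O\Big(|u|\sqrt{L_T\log\big(2+|u|L_T/\epsilon\big)}\Big),\qquad L_T=1+\sum_{t=1}^T|g_t| .$$

For $|u|\ge\epsilon$ this implies (1) at every horizon. It also adapts to $\sum_t|g_t|$, as the coin-betting bound of Orabona and Tommasi (2017) does. The construction refines the grid whenever a gradient clock quadruples, and it never resets the iterate. Summing these regularizers over coordinates, each with budget $\epsilon/d$, gives an uncentered algorithm on $\mathbb R^d$ with the corresponding per-coordinate bound.

Radial regularizers are the usual route to dimension-free bounds. For them, Theorem 3 already fails in the plane.

**Theorem 4.** *Let $d\ge2$, and run Algorithm 1 with history-dependent profiles that do not depend on $T$. Let $A_T$ be the worst-case value of $R_T(0)$, and $B_T$ the worst-case value of $\max_{\|u\|\le1}R_T(u)$. If the worst-case regret against each fixed $u\in\mathbb R^d$ is $o(T)$, then*
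$$A_TB_T/T\to\infty .$$
*The divergence can be arbitrarily slow. For any strictly increasing unbounded sequence $D_t\ge1$, there are oblivious profiles with $R_T(u)\le C_u+3D_T^2\sqrt T$ for all $u$ and $T$, where $C_u$ does not depend on $T$.*

Both theorems are proven in Appendix C. Theorem 4 rules out $A_T=O(1)$, and it also rules out $B_T=O(\sqrt T)$. Jacobsen and Cutkosky (2022) obtain a family of trade-offs with $A_T=O(T^{1/2-p})$ and $B_T=O(\sqrt{T\log(2+T^p)})$, for $p\in[0,\frac12)$. Every member of this family is out of reach once the penalty is removed, whatever profiles are used.

## 5 Dynamic Regret

Jacobsen and Cutkosky (2022) show that a broad class of FTRL algorithms cannot improve on dynamic regret $P_T\sqrt T$. One might attribute the success of their algorithm to its being mirror descent. The next theorem shows that the mirror descent update alone is not enough, even if the horizon and a bound on the comparators are known.

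**Theorem 5.** *Let $d\ge2$, $D>0$ and $1\le K\le T/4$. Suppose Algorithm 1, with history-dependent profiles, always satisfies $R_T(u)\le KD$ for $\|u\|\le D$. Then for every $P\ge4D$ there are gradients and comparators with $M\le D$, $P_T\le P$ and*
$$R_T(\vec u)\ge\min\Big\{\frac{DT}2,\ \frac{PT}{104K}\Big\}-2KD .$$

*Proof.* Fix a unit vector $v$ and play $g_t=-v$ as long as $\|w_t\|<D/2$. If this lasts $n$ rounds, continuing with zero gradients would give $R_T(Dv)\ge nD/2$. So $n\le2K\le T/2$, and the learner gains at most $KD$ in this phase.

For the remaining rounds use Lemma 3 with $x=D/2$. Since $R_T(0)\le KD$, the learner loses at most $2KD$ in these rounds. The gradients there consequently have total variation at most $4\pi K\le13K$.

Let $k=\lceil26KD/P\rceil$, and take $k$ disjoint blocks of $\lfloor T/(2k)\rfloor$ consecutive rounds from the second phase. In one of them the variation is at most $P/(2D)$. Set $u_t=-Dg_t$ on that block and $u_t=0$ elsewhere. Then $P_T\le2D+P/2\le P$, and
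$$R_T(\vec u)\ge D\lfloor T/(2k)\rfloor-KD .$$
The claim follows from $k\le\max\{1,52KD/P\}$. ∎

When $K=\widetilde O(\sqrt T)$, this matches the dynamic bound of Theorem 2 up to logarithms, for $P/D$ from polylogarithmic up to $\sqrt T$. At $P=52KD$ the regret is linear in $T$, while the dynamic algorithm of Jacobsen and Cutkosky guarantees $\widetilde O(DT^{3/4})$.

## 6 Conclusion

Changing the shape of the regularizers is enough to make mirror descent optimally parameter-free. With radial regularizers, this compensates for radial movement of the iterate, but not for rotation. That limitation is what rules out unknown horizons and optimal dynamic regret when $d\ge2$.

Our positive results show what is possible and are not meant as practical methods. The ratchet profiles are badly conditioned, we assume exact arithmetic, and we have not optimized constants. Our lower bounds do not cover non-radial regularizers, or profiles that depend on the direction of the current gradient. We leave open whether $\sum_t|g_t|$ in Theorem 3 can be replaced by $\sum_tg_t^2$, and whether non-radial norm-adaptive regularizers can give a dimension-free version of that theorem.

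## References

- J. Abernethy, P. Bartlett, A. Rakhlin and A. Tewari. Optimal strategies and minimax lower bounds for online convex games. COLT, 2008.
- A. Agarwal, H. Luo, B. Neyshabur and R. Schapire. Corralling a band of bandit algorithms. COLT, 2017.
- S. Bubeck, Y. T. Lee and R. Eldan. Kernel-based methods for bandit convex optimization. STOC, 2017.
- A. Cutkosky. Artificial constraints and hints for unbounded online learning. COLT, 2019.
- H. Fang, N. Harvey, V. Portella and M. Friedlander. Online mirror descent and dual averaging: keeping pace in the dynamic case. ICML, 2020.
- U. Ghai, E. Hazan and Y. Singer. Exponentiated gradient meets gradient descent. ALT, 2020.
- A. Jacobsen and A. Cutkosky. Parameter-free mirror descent. COLT, 2022. We refer to the extended version, arXiv:2203.00444.
- A. Jacobsen and A. Cutkosky. Unconstrained online learning with unbounded losses. ICML, 2023.
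- H. B. McMahan and F. Orabona. Unconstrained online linear learning in Hilbert spaces: minimax algorithms and normal approximations. COLT, 2014.
- F. Orabona. Dimension-free exponentiated gradient. NeurIPS, 2013.
- F. Orabona and D. Pál. Scale-free online learning. Theoretical Computer Science, 2018.
- F. Orabona and T. Tommasi. Training deep networks without learning rates through coin betting. NeurIPS, 2017.
- M. Streeter and H. B. McMahan. No-regret algorithms for unconstrained online convex optimization. NeurIPS, 2012.
- Y. Zhao, A. Jacobsen, N. Cesa-Bianchi and P. Zhao. Gradient-variation regret bounds for unconstrained online learning. arXiv:2604.11151, 2026.
- M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML, 2003.

## Appendix A Proofs for Section 2 (Uncentered Mirror Descent)

### A.1 Proof of Lemma 1

We have $\lambda_0=2/\gamma$, $\lambda_T=1/\gamma$ and $\lambda_{t-1}-\lambda_t=1/(\gamma T)$. Summation by parts gives
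$$\sum_{t=1}^T\lambda_t\big(\Phi(r_t)-\Phi(r_{t+1})\big)=\frac2\gamma-\frac1{\gamma T}\sum_{t=1}^T\Phi(r_t)-\frac{\Phi(r_{T+1})}\gamma .$$
Let $\operatorname{avg}$ denote the average with weight $1/(2T)$ on each $t\le T$ and weight $1/2$ on $t=T+1$. Summing the first hypothesis yields
$$R_T(0)\le\epsilon-\tfrac\epsilon2\operatorname{avg}\Phi(r_t).\tag{4}$$
Likewise $\sum_t\lambda_t(z_{t+1}-z_t)=\frac2\gamma\operatorname{avg}z_t$. By the second hypothesis, $\|g_{1:T}\|\le\frac4\gamma\operatorname{avg}r_t$. The static bound now follows from $R_T(u)\le R_T(0)+\|u\|\|g_{1:T}\|$.

For the dynamic bound, let $\bar r=\max_{t\le T+1}r_t$. By (4), $R_T(0)\le\epsilon-\epsilon\Phi(\bar r)/(4T)$. The second hypothesis and summation by parts give
$$-\sum_t\langle g_t,u_t\rangle\le\frac{M\bar r}\gamma+\bar r\Big(\lambda_TM+\sum_{t=2}^T\|\lambda_{t-1}u_{t-1}-\lambda_tu_t\|\Big)\le\frac{(3M+2P_T)\bar r}\gamma .$$
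Adding the two estimates completes the proof. ∎

### A.2 Proof of Lemma 2

Drop the index $t$. Put $\mu=|r'-r|$ and $m=\min\{q(r'),\gamma a\}$, so that $\mu\le\|z'-z\|\le\gamma a$. Since $120\gamma r'\le0.12$, we have $r'-r^+=120\gamma r'm$. It follows that $r^+\ge(1-120\gamma^2)r'$ and
$$\lambda(r'-r^+)\le240\gamma ar'\le250\gamma ar^+ ,$$
which is the first claim.

The points $r'$, $r^+$ and $y$ all lie within $2\gamma$ of $r$. On $[0,r+3\gamma]$, the logarithmic derivatives of $\Phi$ and $\omega$ lie between $0$ and $1+r+3\gamma\le0.002/\gamma$. So within distance $3\gamma$ of $r$, each function is within a factor $1.01$ of its value at $r$.

**The loss.** Let $\tau=r'-\langle z',\hat z\rangle$. Since $w=\beta F(y)\hat z$ and $g=\lambda(z-z')$,
$$\langle g,w\rangle/\beta=\lambda F(y)(r-r'+\tau).$$
We have $0\le\tau\le2\gamma a$ and $2r\tau=\|z-z'\|^2-\mu^2\le\gamma^2a$. Thus $y\tau\le(r+2\gamma)\tau\le4.5\gamma^2a$, and so $\lambda F(y)\tau\le10\gamma a\Phi(r)$.

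By the mean value theorem, $\Phi(r)-\Phi(r')=F(\xi)(r-r')$ for some $\xi$ between $r$ and $r'$. As $|y-\xi|\le3\gamma$, we get $\lambda|F(y)-F(\xi)|\le7\omega(r)$. Therefore
$$\langle g,w\rangle/\beta\le\lambda\big(\Phi(r)-\Phi(r')\big)+7\mu\,\omega(r)+10\gamma a\Phi(r).\tag{5}$$

**The gain from the ratchet.** By convexity of $\Phi$, and because $r'\ge r^+$,
$$\lambda\big(\Phi(r')-\Phi(r^+)\big)\ge120m\,(r^+)^2\Phi(r^+)\ge120m\,\omega(r^+)-122\gamma a\Phi(r).\tag{6}$$

**Movement engages the ratchet.** We claim that
$$\mu\le q(r)-q(r')+2m .$$
If $m=\gamma a$, this holds because $m\ge\mu$ and $q$ is $1$-Lipschitz. If $m=q(r')$, the claim reads $\mu\le q(r)+q(r')$. When $r$ and $r'$ share a nearest grid point, this is the triangle inequality. Otherwise it follows from $q(r)+\mu+q(r')\ge2\gamma\ge2\mu$.

Since $r'-r^+\le m$, the claim gives $\mu\le q(r)-q(r^+)+3m$. Multiply this by $40\omega(r^+)$. From $r^+\le r+\mu$, $q\le\gamma$ and the bound on the logarithmic derivative of $\omega$,
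$$40q(r)\omega(r^+)\le E(r)+0.1\mu\,\omega(r).$$
Also $40\omega(r^+)\ge39.6\,\omega(r)$. Hence
$$120m\,\omega(r^+)\ge39\mu\,\omega(r)-E(r)+E(r^+).\tag{7}$$
Combining (5), (6) and (7) proves the second claim. ∎

## Appendix B Proofs for Section 3 (Parameter-free Learning)

### B.1 Proof of Proposition 1

Let $r_t=\operatorname{arcsinh}(\|w_t\|/\beta)$ and $z_t=r_t\hat w_t$. Then $z_{t+1}=z_t-g_t/\lambda_t$. The function $z\mapsto\cosh\|z\|$ has gradient $w_t/\beta$ at $z_t$. Its Hessian has norm at most $\cosh\|z\|$, which is at most $e^\gamma\cosh r_t\le2\cosh r_t$ on the segment from $z_t$ to $z_{t+1}$. By Taylor's theorem,
$$\langle g_t,w_t\rangle/\beta\le\lambda_t(\cosh r_t-\cosh r_{t+1})+\gamma\cosh r_t .$$
Since $\gamma\le1/(2\gamma T)$, Lemma 1 applies with $\cosh$ in place of $\Phi$ and with $e_t=0$. Finally, $\sup_r[br-c\cosh r]\le b\operatorname{arcsinh}(b/c)$. ∎

### B.2 Proof of Lemma 4

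The adversary plays only unit gradients, so the profiles form a fixed sequence $h_1,\dots,h_T$. Let $J_t(w)$ be the largest total loss it can inflict in rounds $t,\dots,T$ when $w_t=w$. This maximum exists by compactness, and it is nonnegative because $g_i\perp w_i$ is always available. Define
$$U_t(v)=\inf_{\|w\|\ge v}J_t(w).$$
Then $U_t$ is nonnegative and nondecreasing, and $U_T(v)=v$.

**A one-step inequality.** Fix $t<T$ and write $h=h_t$. We show that if $v>0$, $0\le v'\le2v$ and $h(v')\le h(v)+1$, then
$$U_t(v)\ge v\min\{1,h(v)-h(v')\}+U_{t+1}(v').\tag{8}$$
Let $\|w\|=x\ge v$, $s=h(x)$ and $s'=h(v')\le s+1$. If $s'\le|s-1|$, play $g=\hat w$. The loss is $x\ge v$, and the next iterate has norm at least $v'$.

Otherwise $|s-1|<s'\le s+1$. Since $d\ge2$, some unit vector $g$ has $\|s\hat w-g\|=s'$. The next iterate then has norm $v'$, and the loss is
$$x\big(s-\langle s\hat w-g,\hat w\rangle\big)\ge x\big(h(x)-h(v')\big).$$
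It suffices to show that this is at least $v(h(v)-h(v'))$. That is clear if $x\ge v'$. If $v\le x<v'$, concavity gives
$$h(v')-h(x)\le\frac{v'-x}{v'-v}\big(h(v')-h(v)\big),$$
and $x(v'-x)\le v(v'-v)$ because $x\ge v\ge v'/2$. This proves (8).

**The induction.** Suppose that $c\ge1$ and $\int_0^bU_{t+1}\ge cb^2/2$ for every $b>0$. We show that
$$\int_0^bU_t\ge\frac{cb^2}2+\frac{b^2}{9216c}\quad\text{for every }b>0.\tag{9}$$
Let $h'$ denote the right derivative, which is nonincreasing. In each case below we choose $v'$ as a function of $v$ and integrate (8).

*Case 1: $h'(b/2)\ge16c/b$.* Let $\delta=b/(16c)$, and take $v'=v-\delta$ for $v\ge\delta$. The first term of (8) is nonnegative, and it equals $v$ on $[\delta,b/2]$. So
$$\int_0^bU_t\ge\frac{b^2}8-\frac{\delta^2}2+\frac{c(b-\delta)^2}2\ge\frac{cb^2}2+\frac{b^2}{16}.$$

*Case 2: $h'(3b/4)\le c/(2b)$.* Take $v'=v+\frac4c(v-\frac{3b}4)_+$. On $[0,b]$ we have $v'\le2v$ and $h(v')-h(v)\le\frac c{2b}(v'-v)\le\frac12$. So (8) applies, and its first term is at least $-\frac c2(v'-v)$.

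The image of Lebesgue measure on $[0,b]$ under $v\mapsto v'$ is a positive combination of Lebesgue measure on $[0,3b/4]$ and on $[0,b+b/c]$. The hypothesis therefore gives $\int_0^bU_{t+1}(v')\,dv\ge c\int_0^bv'\,dv$. Since $\int_0^b(v'-v)\,dv=b^2/(8c)$, we again obtain $\int_0^bU_t\ge cb^2/2+b^2/16$.

*Case 3: neither condition holds.* On $[b/2,3b/4]$ the slopes of $h$ lie between $c/(2b)$ and $16c/b$. Divide this interval into $2\lceil2c\rceil$ pieces of equal length $\delta$, so that $b/(24c)\le\delta\le b/(16c)$. Swap the first piece with the second by translation, the third with the fourth, and so on. Elsewhere take $v'=v$. This map preserves Lebesgue measure on $[0,b]$.

For a swapped pair $(v,v+\delta)$, the increment $h(v+\delta)-h(v)$ lies in $[c\delta/(2b),1]$. The first terms of (8) for the two points add up to $\delta$ times this increment. The lower members of the pairs have total measure $b/8$, so the total gain is at least $c\delta^2/16\ge b^2/(9216c)$.

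This proves (9). Each round thus replaces $c$ by $c+1/(4608c)$, which increases $c^2$ by at least $1/48^2$. Starting from $c=1$ at time $T$, we reach $c\ge\sqrt{T-t+1}/48$ at time $t$. By monotonicity, $U_t(b)\ge\frac1b\int_0^bU_t\ge cb/2$. Taking $b=\|w_t\|$ proves the lemma. ∎

### B.3 Proof of Theorem 1

Play $g_t=-\hat u$ for $n=\lfloor NL\rfloor\le T/2$ rounds, and let $W_t=\epsilon-\sum_{i<t}\langle g_i,w_i\rangle$. At any time $t\le n$ the adversary could switch to the continuation of Lemma 4. Since $R_T(0)\le\epsilon$, this forces
$$W_t\ge\|w_t\|\sqrt{T/2}\,/96\ge N\|w_t\| .$$
Hence $W_{t+1}\le(1+1/N)W_t$, and $W_{n+1}\le\epsilon e^{n/N}\le N\|u\|$. Playing zero gradients after round $n$ gives
$$R_T(u)=\epsilon-W_{n+1}+n\|u\|\ge\|u\|(NL-1-N).\qquad∎$$

## Appendix C Proofs for Section 4 (Unknown Horizons)

### C.1 Proof of Theorem 3

In this proof $C$ denotes an absolute constant that may change from line to line.

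**Construction.** Let $V_t=4^7+\sum_{i<t}|g_i|$ and $\lambda_t=2^7\sqrt{V_t}$. For $j\ge7$, epoch $j$ is the set $I_j=\{t:4^j\le V_t<4^{j+1}\}$. In this epoch use the profiles (2) with parameters
$$\gamma_j=2^{-j-7},\qquad\beta_j=4^{-j}\beta,\qquad a_t=|g_t|,$$
setting $\chi_t=\mathrm{id}$ in its first round. The number $\beta$ is chosen at the end. For $t\in I_j$ put $p_t=\gamma_j|g_t|$. Then
$$1\le\gamma_j\lambda_t\le2,\qquad\lambda_{t+1}-\lambda_t\le2^{13}p_t,\qquad\sum_{t\in I_j}p_t\le2^{j-5}.$$
A completed epoch also satisfies $\sum_{t\in I_j}p_t\ge\gamma_j(3\cdot4^j-1)\ge2$.

We have $r_{t+1}=r_t^+$ unless $t$ is the last round of its epoch $j$. In that case $|w_{t+1}|=\beta_jF(y)$ for some $y\in[r_t^+,r_t^++2\gamma_j]$, and $F(r_{t+1})=4F(y)$. Using $F(y+2)\ge e^2F(y)$ and $F=r\Phi$, we get
$$0\le r_{t+1}-r_t^+\le3,\qquad\beta_{j+1}\Phi(r_{t+1})\le\beta_j\Phi(y).\tag{10}$$
Since $r_t^+\le r_t+p_t$, it follows that $r_t\le2^{j-4}+3(j-7)$ on $I_j$. Thus $\gamma_j(1+r_t)\le2^{-11}+2^{-13}<10^{-3}$, and Lemma 2 applies in every round.

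**Within an epoch.** Let $E_j$ be the function $E$ for $\gamma=\gamma_j$. For $t\in I_j$ define
$$\Lambda_t=\beta_j\big(\lambda_t\Phi(r_t)+E_j(r_t)\big),\qquad\Lambda_t^+=\beta_j\big(\lambda_{t+1}\Phi(r_t^+)+E_j(r_t^+)\big).$$
If $r_t\ge\gamma_j$, the step does not cross the origin. Because $d=1$, we then have $|r_t'-r_t|=|g_t|/\lambda_t\ge p_t/2$. If $r_t<\gamma_j$, then $\omega(r_t)\le2\Phi(r_t)$. In both cases Lemma 2 gives
$$g_tw_t\le\Lambda_t-\Lambda_t^++\beta_jp_t\big(C\Phi(r_t)-15\omega(r_t)\big).$$
The function $C\Phi-\omega=(C-1-r^2)\Phi$ is bounded above, so
$$g_tw_t\le\Lambda_t-\Lambda_t^++\beta_jp_t\big(C-14\omega(r_t)\big).\tag{11}$$

**Between epochs.** We have $\Lambda_{t+1}=\Lambda_t^+$ unless $t$ ends an epoch $j$. In that case, by (10) and convexity,
$$\lambda_{t+1}\big(\beta_{j+1}\Phi(r_{t+1})-\beta_j\Phi(r_t^+)\big)\le2\gamma_j\lambda_{t+1}\beta_jF(y)\le5\beta_jF(y).$$
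From $\Phi\le1+F$ we get $\omega\le1+(1+r)F$. Hence $E_{j+1}(r_{t+1})\le0.04(1+F(r_{t+1}))$, and so
$$\Lambda_{t+1}-\Lambda_t^+\le\beta_j\big(1+6F(y)\big).$$

To bound $F(y)$, let $\Sigma_j=\sum_{i\in I_j}p_i\omega(r_i)$. At the round $i\in I_j$ with the smallest radius, $\omega(r_i)\le\Sigma_j/2$. Since $F\le\omega$, this gives $F(r_i+2\gamma_j)\le0.51\Sigma_j$. Every round $k\in I_j$ satisfies
$$F(r_k^++2\gamma_j)\le F(r_k+2\gamma_j)+1.01p_k\omega(r_k).$$
Summing from $i$ to $t$ yields $F(y)\le2\Sigma_j$. Therefore
$$\Lambda_{t+1}-\Lambda_t^+\le\beta_j(1+12\Sigma_j).\tag{12}$$

**Summation.** Let $V=V_{T+1}$, so that $\beta_j\ge\beta/V$ in every epoch reached. The terms $12\beta_j\Sigma_j$ in (12) are absorbed by the negative terms of (11). Moreover $\Lambda_1=\beta$ and $\sum_j\beta_j(1+2^{j-5})\le\beta$. Summing (11) and (12), and using $\omega\ge\Phi$, we find an absolute constant $C_1$ such that
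$$R_T(0)\le C_1\beta-\frac\beta V\Big(\lambda_{T+1}\Phi(r_{T+1})+\sum_{t=1}^Tp_t\Phi(r_t)\Big).$$

Next, $\lambda_tz_t'=\lambda_tz_t-g_t$. By Lemma 2 and (10), $|\lambda_{t+1}z_{t+1}-\lambda_tz_t'|$ is at most $Cp_t(1+r_t)$, plus $3\lambda_{t+1}$ if $t$ ends an epoch. The latter terms grow geometrically and sum to at most $C\sqrt V$. Also $\sum_tp_t\le\sqrt V$. Telescoping gives
$$|g_{1:T}|\le C\Big(\sqrt V+\lambda_{T+1}r_{T+1}+\sum_{t=1}^Tp_tr_t\Big).$$
The weights $\lambda_{T+1},p_1,\dots,p_T$ total at most $C\sqrt V$. Applying (3) term by term in $R_T(u)\le R_T(0)+|u||g_{1:T}|$, we obtain
$$R_T(u)\le C_1\beta+C|u|\sqrt V\Big(1+\sqrt{\log(1+C|u|V/\beta)}\Big).$$
The theorem follows by taking $\beta=\epsilon/C_1$ and noting that $V\le4^7L_T$. ∎

### C.2 Proof of Theorem 4

**Lower bound.** The worst-case regret is convex in $u$, and the unit ball lies in the convex hull of finitely many points. Hence $B_T=o(T)$. Padding with zero gradients shows that $B_T$ is nondecreasing, and clearly $B_T\ge A_T\ge0$.

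Fix $x>0$ and a unit vector $v$. Under the constant gradient $-v$, some finite $t_0$ has $\|w_{t_0}\|\ge x$, since otherwise $R_T(2xv)\ge xT$ for all $T$. Take the first such $t_0$. The learner has gained at most $W=xt_0$ before that round. From then on use Lemma 3. The variation $\Omega$ of $g_{t_0},\dots,g_T$ is then at most $\pi(A_T+W)/x$.

Split the rounds $t_0,\dots,T$ into consecutive blocks, opening a new block whenever the gradient is more than $1/2$ away from the first gradient of the current block. There are at most $2\Omega+1$ blocks, so one has length $n\ge(T-t_0)/(2\Omega+1)$. Its gradients sum to a vector of norm at least $n/2$. At one of its two ends, therefore, $\|g_{1:t}\|\ge n/4$. The learner's cumulative loss is at least $-W$ at that time, so $B_T\ge n/4-W$. That is,
$$(B_T+W)\Big(\frac{2\pi(A_T+W)}x+1\Big)\ge\frac{T-t_0}4 .$$
Since $B_T=o(T)$, this forces $A_T\to\infty$, and hence $B_T\to\infty$. It follows that $\liminf A_TB_T/T\ge x/(8\pi)$. As $x$ was arbitrary, $A_TB_T/T\to\infty$.

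**Upper bound.** We imitate projection onto growing balls, in the spirit of Cutkosky (2019). Let
$$h_t(x)=x\sqrt t+\frac{(x-D_t)_+}{D_{t+1}-D_t}.$$
If $\|w_t\|\le D_t$, then $h_t(\|w_{t+1}\|)\le D_t\sqrt t+1\le h_t(D_{t+1})$. So $\|w_t\|\le D_t$ for all $t$. The point $w_{t+1}$ lies on the segment between $w_t-g_t/\sqrt t$ and its projection onto the ball of radius $D_t$. Whenever $D_t\ge\|u\|$, we therefore have $\|w_{t+1}-u\|\le\|w_t-g_t/\sqrt t-u\|$, and so
$$\langle g_t,w_t-u\rangle\le\frac{\sqrt t}2\big(\|w_t-u\|^2-\|w_{t+1}-u\|^2\big)+\frac1{2\sqrt t}.$$
These rounds contribute at most $(2D_T^2+1)\sqrt T$ in total. Each of the finitely many rounds with $D_t<\|u\|$ contributes at most $2\|u\|$. ∎
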